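\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\ii{\mathrm{i}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Recovering a localized drift from high-frequency observations of a Gaussian process: the threshold and the exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a localized drift can be recovered without a parametric model when its integral is observed in stationary Gaussian noise with kernel $K(t)=ae^{-bt^2/2}$. Only an envelope of the drift is known. Among envelopes of Gaussian order, recovery is impossible exactly when the envelope dominates a multiple of a translate of $K^2$. For the envelope $e^{-\kappa t^2}$ with $\kappa>b$, we prove that the minimax risk is $\exp\{-(1+o(1))\Lambda(bT_nh_n)/(bh_n^2)\}$ for every mesh $h_n\to0$ and horizon $T_n\to\infty$. The function $\Lambda$ is given explicitly through theta functions, and one estimator attains the exponent without knowing $a$ or $b$. The risk decays geometrically in the sample size precisely when $h_n\asymp n^{-1/2}$. The exponent vanishes to infinite order at the threshold.
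\end{abstract}

\section{Introduction}
A transient in the mean of a stationary process acts for an essentially finite time, so one does not expect a longer record to reveal its shape. Shimizu~\cite{s25} studies the model
\begin{equation}\label{model}
X_t=Z_t+m_\mu(t),\qquad m_\mu(t)=\int_0^t\mu(s)\,ds,
\end{equation}
with $Z$ centered, stationary and Gaussian. The observation times are $t_i=ih_n$, $0\le i\le n$, and
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty.
\end{equation}
The main example there, and our setting throughout, is the kernel
\[
K(t)=ae^{-bt^2/2},\qquad a,b>0.
\]
It is shown in \cite{s25} that increment least squares is inconsistent for the drift $\xi e^{-t}$, whereas $a$ and $b$ can be estimated as soon as $|\mu|+|\mu'|$ lies below a suitable decaying envelope. Both \cite{s25} and \cite{s26} note that the inconsistency concerns one estimator only.

We ask whether an envelope alone can determine the drift as well, and with what accuracy. Late observations are almost free of the transient, and the paths of $Z$ are entire functions. One may therefore try to continue the noise back to the origin and subtract it. Later observations are cleaner, but they must be continued further. We show that these effects balance at the envelope $K^2$. Our main result, Theorem~\ref{thm:rate}, gives the exact exponent of the minimax risk for envelopes $e^{-\kappa t^2}$ with $\kappa>b$, under \eqref{sampling} alone.

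Prediction at a distance is a known feature of this kernel. Karvonen and Oates~\cite{ko} bound its conditional variance, and Dette and Zhigljavsky~\cite{dz} treat an unknown constant mean. The closest quantitative work we know is by Batenkov, Demanet and Mhaskar~\cite{bdm}, who use weighted potential theory to extrapolate entire functions from noisy windowed samples. Their data lose accuracy away from the origin. Ours gain accuracy, at the same quadratic order as the growth of $Z$ in the complex plane, and the mesh limits how many samples are available. We are not aware of earlier minimax rates for the present problem.

Several of our tools are borrowed. The uniqueness argument behind the threshold is that of Hardy~\cite{hardy}, and one-sided uncertainty principles appear in Nazarov~\cite{naz}; we claim no novelty for that step. Reducing a minimax problem to an extremal problem follows the approach of Donoho~\cite{don}. Discrete sampling leads to a constrained equilibrium measure, as in Rakhmanov~\cite{rak} and Dragnev and Saff~\cite{ds}. Here that measure is coupled to a free boundary in the plane. We solve the coupled problem with a theta-function parametrization of the kind used for matrix models by Eynard and Kristjansen~\cite{ek} and Kostov~\cite{kos}.

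Section~\ref{sec:threshold} defines the estimators and states the threshold. Section~\ref{sec:rate} gives the exponent. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
The imaginary unit is $\ii$. We write $z=x+\ii y$, and $dA$ is area measure. The relation $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between positive constants. The letter $C$ denotes an unspecified positive constant.

\section{Recovery of a localized drift}\label{sec:threshold}
\subsection{Assumptions and estimators}
\begin{description}
\item[(L1)] The envelope is $\varepsilon(t)=C_0\exp\{-\kappa t^2-\psi(t)\}$, where $C_0,\kappa>0$, the function $\psi\ge0$ is nondecreasing, and $\psi(t)=o(t^2)$.
\item[(L2)] The drift belongs to $\M=\{\mu\in C^1[0,\infty):|\mu|+|\mu'|\le\varepsilon\}$.
\end{description}
The minimax risk is
\[
R_n=\inf_{\widehat m}\sup_{\mu\in\M}\E\max_{0\le i\le n}|\widehat m_i-m_\mu(t_i)|,
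\]
where $\widehat m$ is any function of $\mathbf X=(X_{t_0},\ldots,X_{t_n})$ and may depend on $a$ and $b$.

For $\lambda>0$, an entire function $g$ and $v\in\R^{n+1}$, put
\[
\|g\|_\lambda^2=\int_\C\frac{|g(z)|^2e^{-2\lambda y^2}}{(1+|z|^2)^2}\,dA,\qquad
N_\lambda(v)=\min\{\|g\|_\lambda:g(t_i)=v_i\text{ for all }i\}.
\]
Polynomial multiples of $e^{-\lambda z^2/2}$ interpolate any $v$, so $N_\lambda$ is a Hilbert norm on $\R^{n+1}$. It decreases with $\lambda$. Let $\widehat m^\lambda$ be the $N_\lambda$-projection of $\mathbf X$ onto the polytope
\[
\mathcal C_n=\{v:v_0=0,\ |v_i-v_{i-1}|\le h_n\varepsilon(t_{i-1})\text{ for }1\le i\le n\}.
\]
This polytope contains $\mathbf m=(m_\mu(t_i))_i$ for each $\mu\in\M$. With $\ell_n=\min(T_n,h_n^{-1})$, define
\begin{equation}\label{adaptive}
\widehat\lambda=\min\{\lambda\in\{\kappa/n,2\kappa/n,\ldots,\kappa\}:N_\lambda(\mathbf X-\widehat m^\lambda)\le\ell_n^2\},
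\end{equation}
and $\widehat\lambda=\kappa$ if the set is empty. The estimator $\widehat m^{\widehat\lambda}$ uses neither $a$ nor $b$. Denote its maximal risk over $\M$ by $\widehat R_n$.

\subsection{The threshold}
\begin{thm}[Consistency]\label{thm:threshold}
Under (L1), (L2) and \eqref{sampling}, $R_n\to0$ if and only if
\begin{equation}\label{criterion}
\kappa>b,\qquad\text{or}\qquad\kappa=b\ \text{ and }\ \limsup_{t\to\infty}\psi(t)/t=\infty.
\end{equation}
If \eqref{criterion} fails, then $\liminf R_n>0$, and two different drifts in $\M$ give equivalent laws for the whole path $(X_t)_{t\ge0}$.
\end{thm}

\begin{remark}
Condition \eqref{criterion} fails exactly when $\varepsilon(t)\ge C^{-1}K(t+s)^2$ for some $C$ and $s$. Larger envelopes only make the problem harder. Hence no drift estimator is consistent throughout the class (C2) of \cite{s25}, although the covariance estimators of that paper are.
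\end{remark}

The threshold is also visible in the limiting level $M_\mu=\int_0^\infty\mu$, which is removed by centering in \cite{s25}. Let $r_n=\inf_{\widehat M}\sup_{\mu\in\M}\E|\widehat M-M_\mu|$.

\begin{prop}[Limiting level]\label{prop:level}
If \eqref{criterion} fails, then $r_n\asymp T_n^{-1/2}$, and the sample mean attains this rate. In all cases, $r_n\le R_n+Ce^{-\kappa T_n^2}$.
\end{prop}

\section{The minimax exponent}\label{sec:rate}
\subsection{Definition of the exponent}
Let $k=\kappa/b>1$ and $c=2k-1=\cosh\eta$, with $\eta>0$. For $0<\sigma<\tau/2$ set
\[
F(\sigma,\tau)=\sum_{j\in\mathbb Z}\frac{\sinh^2j\sigma}{j^2(\cosh j\tau+c)},\qquad
p(w)=\sum_{j\in\mathbb Z}\frac{\cosh jw}{\cosh j\tau+c}.
\]
Terms with $j=0$ are defined by continuity. The second series converges for $|\re w|<\tau$. It extends meromorphically as a sum of two theta quotients; see \eqref{kronecker} and \eqref{pA}.

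Fix $\rho>0$. The partial derivative $F_\sigma$ increases from $0$ to $\infty$ in $\sigma$, so the equation $F_\sigma=2\rho$ defines a continuous function $\sigma(\tau)$. Let $\tau$ be the largest zero of
\begin{equation}\label{D}
D(\tau)=(\sigma F_\sigma+\tau F_\tau-F)\big|_{\sigma=\sigma(\tau)}.
\end{equation}
For this $\tau$ and $\sigma=\sigma(\tau)$, the real function
\[
\phi(s)=\frac12\int_{-\sigma}^\sigma p(s+r+\ii\pi)\,dr
\]
has exactly one zero $s_0$ in $(0,\tau/2)$. Define
\begin{equation}\label{Lambda}
\Lambda(\rho)=\Lambda_k(\rho)=\int_{s_0}^{\tau/2}\{\phi(\tau-s)-\phi(s)\}\phi'(s)\,ds.
\end{equation}
Lemma~\ref{lem:u} shows that $\tau$ and $s_0$ exist and that $\Lambda(\rho)>0$.

\subsection{Exact asymptotics}
\begin{thm}[Minimax exponent]\label{thm:rate}
Suppose (L1), (L2), \eqref{sampling} and $\kappa>b$. Then
\[
\log\frac1{R_n}\sim\log\frac1{\widehat R_n}\sim\frac{\Lambda(bT_nh_n)}{bh_n^2}.
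\]
The function $\Lambda$ is continuous and nondecreasing. The limits $\Lambda_0=\lim_{\rho\to0}\Lambda(\rho)/\rho^2$ and $\Lambda_\infty=\lim_{\rho\to\infty}\Lambda(\rho)$ exist in $(0,\infty)$.
\end{thm}

\begin{cor}[Sampling regimes]
Under the same conditions,
\[
\log\frac1{R_n}\sim
\begin{cases}
b\Lambda_0T_n^2,&T_nh_n\to0,\\
n\Lambda(\rho)/\rho,&bT_nh_n\to\rho\in(0,\infty),\\
\Lambda_\infty/(bh_n^2),&T_nh_n\to\infty.
\end{cases}
\]
In particular, $\limsup R_n^{1/n}<1$ if and only if $h_n\asymp n^{-1/2}$.
\end{cor}

In the first regime a finer mesh does not improve the leading exponent. In the third, a longer horizon does not. Formula \eqref{Lambda} also shows how recovery breaks down as $\kappa$ decreases to $b$.

\begin{prop}[Behavior at the threshold]\label{prop:critical}
For fixed $\rho>0$, as $k\downarrow1$,
\[
\Lambda_k(\rho)\asymp(k-1)\exp\left(-\frac{\pi^2}{2\sqrt{k-1}}\right).
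\]
\end{prop}

\section{Proofs}\label{sec:proofs}
Multiplying time by $\sqrt b$ replaces $(b,\kappa,h_n,T_n)$ by $(1,k,\sqrt b\,h_n,\sqrt b\,T_n)$, where $k=\kappa/b$, and $\lambda$ by $\lambda/b$. It changes the bounds in (L2), the norms and $\ell_n$ by bounded factors, which affect none of the arguments. We therefore take $b=1$ and $\kappa=k$, and write $h,T$ for $h_n,T_n$.

\subsection{Preliminary bounds}
With independent standard normal variables $Y_j$, we may take
\[
Z(z)=\sqrt a\,e^{-z^2/2}\sum_{j\ge0}Y_jz^j/\sqrt{j!}.
\]
Thus the Cameron--Martin space $H$ consists of the entire functions that are real on $\R$ and satisfy
\[
\|g\|_H^2=(\pi a)^{-1}\int_\C|g|^2e^{-2y^2}dA<\infty.
\]
Also $\E|Z(z)|^2=ae^{2y^2}$, so $\E\|Z\|_1^2<\infty$. By Fernique's theorem,
\begin{equation}\label{tail}
\mathbb P(\|Z\|_1>r)\le Ce^{-r^2/C}.
\end{equation}
The mean value and Cauchy inequalities on a disc of radius $(1+|z|)^{-1}$ give, for bounded $\lambda$,
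\begin{equation}\label{pointwise}
|g(z)|+|g'(z)|\le C(1+|z|)^4e^{\lambda y^2}\|g\|_\lambda.
\end{equation}

\begin{lem}[Two drifts]\label{lem:two}
If $\mu\in\M$, $\|g\|_H\le1$ and $m_\mu(t_i)=g(t_i)$ for $0\le i\le n$, then $R_n\ge\max_i|g(t_i)|/4$ and $r_n\ge|M_\mu|/4$.
\end{lem}
\begin{proof}
The laws of $\mathbf X$ under $0$ and $\mu$ have Kullback--Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. For any real parameter, the sum of the two absolute risks is then at least half the difference of its two values.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:level}}
Suppose \eqref{criterion} fails, so that $\varepsilon(t)\ge C^{-1}e^{-t^2-st}$ for some $s\ge0$. Put
\[
g_0(z)=e^{-z^2-(s+1)z}\frac{1-e^{-z}}z,\qquad g_1(z)=(1-e^{-z})g_0(z).
\]
Both functions belong to $H$, because $|g_j|^2e^{-2y^2}\le Ce^{-2x^2+C|x|}/(1+y^2)$. Both satisfy $|g_j'|+|g_j''|\le C\varepsilon$ on $[0,\infty)$. Moreover $g_0(0)=1$ and $g_1(0)=0$. For small $\delta>0$ the drift $\delta g_1'$ lies in $\M$ and has integral $\delta g_1\in H$. The Cameron--Martin theorem and Lemma~\ref{lem:two} give the negative part of the theorem.

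For the level, let $q_T(t)=(2\pi)^{-1/2}\int_{-4T}^{4T}e^{-(t-r)^2/2}dr$. Then $\|q_T\|_H^2=O(T)$. For large $T$ we have $|1-q_T|+|q_T'|+|q_T''|\le e^{-4T^2}$ on $[0,T+1]$. Set
\[
g=\delta T^{-1/2}\{q_T-q_T(0)g_0\},
\]
and let $\mu$ be $g'$ multiplied by a smooth cutoff that falls from one to zero on $[T,T+1]$. For small fixed $\delta$, Lemma~\ref{lem:two} applies and $M_\mu\sim\delta T^{-1/2}$. The sample mean has variance $O(T^{-1})$ and bias $O(T^{-1})$, so $r_n\asymp T^{-1/2}$. The last claim of the proposition follows from $|M_\mu-m_\mu(T)|\le Ce^{-kT^2}$.

Now suppose \eqref{criterion} holds. The case $k>1$ follows from Theorem~\ref{thm:rate}, so let $k=1$. Define
\[
\omega_n=\sup\{\max_i|g(t_i)|:\|g\|_1\le1,\ (g(t_i))_i\in2\mathcal C_n\}.
\]
Projection onto a convex set is a contraction, so $N_1(\widehat m^1-\mathbf m)\le\|Z\|_1$. Also $\widehat m^1-\mathbf m\in2\mathcal C_n$. Therefore $R_n\le\omega_n\E\max(1,\|Z\|_1)$, and it suffices to show $\omega_n\to0$.

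Take any sequence $g_n$ admissible for $\omega_n$. It is a normal family by \eqref{pointwise}. Each limit $g$ has $g(0)=0$ and $|g'|\le2\varepsilon$ on $[0,\infty)$. On $x\ge0$, the function $G(z)=e^{z^2}g'(z)(1+z)^{-4}$ satisfies
\[
|G(z)|\le Ce^{x^2},\qquad |G(t)|\le Ce^{-\psi(t)}\quad(t\ge0).
\]
For $\delta>0$, $|G(z)e^{\ii\delta z^2}|\le C$ on the positive axis and wherever $y\ge x/(2\delta)$. The remaining sector of the first quadrant has angle less than $\pi/2$, so the Phragm\'en--Lindel\"of theorem gives the same bound there. Let $\delta\to0$ and treat the fourth quadrant likewise. Then $|G|\le C$ on $x\ge0$.

In the right half-plane slit along $[r,\infty)$, the slit has harmonic measure $(2/\pi)\arcsin(t/r)$ at $t\in(0,r)$. Hence
\[
|G(t)|\le C\exp\{-2t\psi(r)/(\pi r)\}.
\]
By \eqref{criterion}, $G=0$, and so $g=0$. Thus $g_n\to0$ locally uniformly. The increments of $g_n$ along the grid after a time $t$ sum to at most $2\int_{t-1}^\infty\varepsilon$ in absolute value. This proves $\omega_n\to0$. \qed

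\subsection{The extremal function}
From now on $k>1$. The function $u$ below describes, on a logarithmic scale, the largest path of the noise that can be mistaken for a drift.

\begin{lem}\label{lem:u}
For each $\rho>0$, the numbers $\tau$ and $s_0$ in \eqref{Lambda} exist, with $\tau>\eta$ and $\phi(\tau/2)<0$. There are numbers $0<\alpha<\beta<\rho$, a Jordan domain $\Omega$ with $[0,\rho]\subset\Omega\subset\{|y|\le\pi\}$, and a continuous function $u$ on $\C$, even in $y$, with the following properties.
\begin{enumerate}
\item[(i)] $-2\pi^2\le u\le y^2$, and $u=y^2$ outside $\Omega$.
\item[(ii)] $\Delta u/(2\pi)=\pi^{-1}1_{\Omega^c}\,dA+\nu(x)\,dx$. The second measure is carried by $[\alpha,\rho]$, with $0<\nu\le1$ on $(\alpha,\rho]$ and $\nu=1$ on $[\beta,\rho]$.
\item[(iii)] $u(x)\le-kx^2$ on $[0,\beta]$, and $u(x)\ge-kx^2$ on $[\alpha,\rho]$.
\item[(iv)] $u$ decreases on $[0,\beta]$, and $u(0)=-\Lambda(\rho)<0$.
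\item[(v)] $\Lambda(\rho)\le k\beta^2\le2\pi^2$. As $\rho$ varies, the functions $u$ are equicontinuous on compact sets, and $\rho/\beta\to1$ whenever $\beta\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a candidate conformal map.}
For now let $\tau>0$ be arbitrary and $\sigma=\sigma(\tau)$. Put $q=e^{-\tau}$ and $\Theta(v)=\prod_{j\ge0}(1-vq^j)(1-q^{j+1}/v)$, so that $\Theta(qv)=\Theta(1/v)=-\Theta(v)/v$. Kronecker's identity, a case of Ramanujan's ${}_1\psi_1$ sum \cite[Section 5.2]{gr}, states that for $0<\re w<\tau$,
\begin{equation}\label{kronecker}
A(w):=\sum_{j\in\mathbb Z}\frac{e^{jw}}{1+e^{j\tau-\eta}}
=C_\tau\frac{\Theta(-e^{-w-\eta})}{\Theta(e^{-w})},\qquad
C_\tau=\frac{\prod_{j\ge1}(1-q^j)^2}{\Theta(-e^{-\eta})}>0.
\end{equation}
Thus $A$ extends meromorphically, its poles lie in $\tau\mathbb Z+2\pi\ii\mathbb Z$, and $A(w+\tau)=-e^\eta A(w)$. Subtracting a geometric series gives, for $|\re w|<\tau$,
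\[
A(w)=\frac1{1-e^{-w}}+\sum_{j\ge1}\frac{e^{jw}}{1+e^{j\tau-\eta}}-\sum_{j\ge0}\frac{e^{-jw}}{1+e^{j\tau+\eta}}.
\]
Consequently
\begin{equation}\label{pA}
p(w)=\frac{A(w)+A(-w)}{\sinh\eta},\qquad p(w+\tau)+p(w-\tau)=-2c\,p(w),
\end{equation}
and $p(w-\tau)-2/w$ is holomorphic at zero.

Write $w=s+\ii\theta$. For $0<\theta<2\pi$ define
\[
z(w)=\frac12\int_{-\sigma}^\sigma p(w+r)\,dr,\qquad S(w)=z(w-\tau)=\overline{z(\tau-\bar w)},
\]
with boundary values at $\theta=0$ taken from above. For $|s|<\tau-\sigma$,
\[
z(w)=\sum_jz_je^{jw},\qquad z_j=z_{-j}=\frac{\sinh j\sigma}{j(\cosh j\tau+c)}>0.
\]
In particular $z(\sigma)=F_\sigma/2=\rho$ and $\int_0^\sigma z(s)\,ds=F$. Put $\beta=z(0)$ and $\alpha=z(\ii\pi)$. Near $[0,\tau/2]$, the function $S(w)-\log\{(w+\sigma)/(w-\sigma)\}$ is holomorphic, and it is real for real $w$. On the sides of the rectangle $Q=\{0<s<\tau/2,\ 0<\theta<\pi\}$ we obtain the following.
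\begin{itemize}
\item Bottom: $z$ is positive and increasing. We have $\im S=-\pi$ for $s<\sigma$ and $\im S=0$ for $s>\sigma$.
\item Top: $z=\phi(s)$ and $S=\phi(\tau-s)$ are real.
\item Right: $S=\bar z$.
\item Left: $z$ is real and, by \eqref{pA}, $S=-cz-\ii\pi\nu$ with $\nu$ real. Here $\nu=1$ at $\theta=0$ and $\nu=0$ at $\theta=\pi$.
\end{itemize}

\emph{Step 2: the meaning of $D$.}
On $Q$ define
\[
\widetilde u(w)=\re\int_{\tau/2}^w(S-z)z'\,dw,\qquad P=\re\{z(S-z)\}-2\widetilde u,\qquad W=zS'-Sz'.
\]
Then $dP=\re(W\,dw)$. Write $z(w)=x+\ii y$. On the right side, $\widetilde u=y^2$ and $P=0$. On the left side, $\widetilde u+kx^2$ is constant and $P=-2(\widetilde u+kx^2)$. We claim that $P=-D(\tau)$ there.

Let $\bar P(s)=\pi^{-1}\int_0^\pi P\,d\theta$. This function is continuous, and for $s\ne\sigma$ its derivative is $\pi^{-1}\im\int_s^{s+\ii\pi}W\,dw$. For $s>\sigma$ the derivative is the constant Fourier coefficient of $W$, namely
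\[
-2\sum_jjz_j^2\sinh j\tau=2F_\tau.
\]
For $s<\sigma<s'$, move the vertical segment from $s$ to $s'$, passing above $\sigma$. Since $W=(zS)'-2Sz'$, the bottom contributes
\[
\im\int_s^{s'}W\,dw=\pi z(s)+2\pi\{\rho-z(s)\},
\]
and the top contributes zero. Hence $\bar P'=2F_\tau+(2\rho-z)1_{s<\sigma}$. Integration gives $-\bar P(0)=\tau F_\tau+2\rho\sigma-F=D(\tau)$, as claimed.

Reflect $P$ evenly in the top and bottom. Its normal derivative vanishes on these sides except on $(0,\sigma)$, where $P_\theta=-\im W=-\pi z'<0$. At $\sigma$ it tends to $+\infty$. The reflected function is therefore periodic and superharmonic in $0<s<\tau/2$. If $D(\tau)\ge0$, the minimum principle and Hopf's lemma give
\begin{equation}\label{hopf}
P>-D(\tau)\quad(0<s<\tau/2),\qquad
W(\ii\theta)=\pi(\nu x_\theta-x\nu_\theta)>0\quad(0<\theta\le\pi).
\end{equation}
In that case the curve $\Gamma(\theta)=z(\ii\theta)+\ii\nu$, which runs from $\beta+\ii$ to $\alpha$, avoids zero and has strictly decreasing argument.

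\emph{Step 3: the choice of $\tau$.}
The term $j=0$ of $F_\sigma$ shows that $\sigma\le2k\rho$. As $\tau\to\infty$ the other terms become negligible. Thus $D(\tau)\to2k\rho^2>0$, and $z(\ii\theta)\to\rho$ uniformly. Let $\tau_*$ be the least number in $[\eta,\infty)$ such that $D>0$ on $(\tau_*,\infty)$.

For $\tau\ge\tau_*$, continue $\arg\Gamma$ from its initial value in $(0,\pi/2)$. The final value is a multiple of $\pi$ and depends continuously on $\tau$. It is zero for large $\tau$, when $\Gamma$ lies in the right half-plane. Hence it is zero for all $\tau\ge\tau_*$, and in particular $\alpha>0$.

At $\tau=\eta$, however, \eqref{kronecker} and \eqref{pA} give
\[
p(r+\ii\pi)=-\frac{2C_\tau\sinh r}{\sinh\eta}\,\frac{\Theta(e^{-r})}{\Theta(-e^{-r})}<0\qquad(0<r<\tau),
\]
so that $\alpha=\int_0^\sigma p(r+\ii\pi)\,dr<0$. Therefore $\tau_*>\eta$, and $\tau_*$ is the largest zero of $D$. Fix $\tau=\tau_*$. We now have $P\ge0$. On the left side, $x>0$, $\nu>0$ for $\theta<\pi$, the ratio $\nu/x$ decreases in $\theta$, and $\widetilde u=-kx^2$.

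\emph{Step 4: univalence.}
Put $y^*(w)=y(\tau-\bar w)=-\im S(w)$. On the doubled rectangle $\{0<s<\tau,\ 0<\theta<\pi\}$, the function $y$ is bounded and harmonic. Its boundary values are $\pi\nu$ on the right, $\pi$ on $(\tau-\sigma,\tau)$, and zero elsewhere. So $y>0$ inside. Hopf's lemma and the Cauchy--Riemann equations give $x_\theta<0$ on the left side and $\phi'<0$ on $(0,\tau)$. It follows that $\nu=x\cdot(\nu/x)$ decreases in $\theta$. Hence $\nu\le1$ and $0\le y,y^*\le\pi$.

The function $y^*-y$ has nonnegative boundary values on $Q$, is not identically zero, and vanishes on the right side. So $y^*>y$ in $Q$, and Hopf's lemma gives $x_\theta=-y_s<0$ on the right side.

Thus $z$ maps the right side onto a graph in the upper half-plane. It maps the other three sides injectively onto $[x_0,x_1]$, where
\[
x_0=\phi(\tau/2)<\alpha<\beta<\rho<x_1=z(\tau/2).
\]
By the argument principle, $z$ maps $Q$ conformally onto the region $\Omega^+$ under the graph. Let $\Omega$ be the union of $\Omega^+$, its reflection and $(x_0,x_1)$. Put $u=\widetilde u\circ z^{-1}$ on $\overline{\Omega^+}$, reflect evenly, and put $u=y^2$ elsewhere. Regard $\nu$ as a function of $x\in[\alpha,\beta]$, extended by one on $[\beta,\rho]$ and by zero elsewhere.

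\emph{Step 5: verification.}
In $\Omega^+$ we have $u_x-\ii u_y=S-z$. On the graph this equals $-2\ii y$, so the gradient of $u$ is continuous across $\partial\Omega$. On the real axis $u_y(x+\ii0)=\pi\nu(x)$. The only unbounded behavior of the gradient is logarithmic, at $\rho$. Green's formula gives (ii). Since $2y\le u_y=y+y^*\le2\pi$ in $\Omega^+$, vertical integration from the graph gives (i).

On the real axis $xu_x-2u$ equals $P\ge0$ inside $\Omega$ and zero outside. So $u(x)/x^2$ is nondecreasing for $x>0$. It equals $-k$ on $[\alpha,\beta]$, which proves (iii).

On $[x_0,\alpha]$ we have $u_x=\phi(\tau-s)-\phi(s)$ at $x=\phi(s)$. This is negative for $x>x_0$, and $u(x)\sim-(x-x_0)^2$ as $x\downarrow x_0$. Since $k>1$, property (iii) forces $x_0<0$. Hence $s_0$ exists and is unique. Integrating $u_x$ from $x_0$ to $0$ gives (iv).

The inequalities in (v) follow from $u(\beta)=-k\beta^2$, (i) and (iv). On a fixed disc, $u$ is the sum of a harmonic function and the logarithmic potential of a measure dominated by $\pi^{-1}dA+dx$. These potentials are uniformly bounded and equicontinuous, and the harmonic parts are uniformly bounded by (i). This gives equicontinuity. Finally,
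\[
\frac\sigma{2k}\le\sigma p(0)\le\beta<\rho=\frac12\int_0^{2\sigma}p(r)\,dr\le\sigma p(2\sigma).
\]
If $\beta\to0$, then $\sigma\to0$, and $p(2\sigma)-p(0)\to0$ uniformly in $\tau\ge\eta$. Hence $\rho/\beta\to1$.
\end{proof}

\subsection{The upper bound}
\begin{lem}\label{lem:upper}
For fixed $\rho>0$ and $L=\min(T/\rho,1/h)$,
\[
\log(1/\widehat R_n)\ge\{\Lambda(\rho)-o(1)\}L^2.
\]
\end{lem}
\begin{proof}
Note that $L\asymp\ell_n$. The loss is uniformly bounded, so by \eqref{tail} the event $\|Z\|_1>\ell_n^2$ contributes at most $Ce^{-L^4/C}$. Work on its complement. Let $\lambda_n\to1$ be the smallest grid value in \eqref{adaptive} that is at least one. Then $\widehat\lambda\le\lambda_n$ and $N_{\lambda_n}(\widehat m^{\widehat\lambda}-\mathbf m)\le2\ell_n^2$. The error vector lies in $2\mathcal C_n$ and is interpolated by an entire $g$ with $\|g\|_{\lambda_n}\le2\ell_n^2$. All estimates below are uniform over such $g$.

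Put $f(z)=\{g(Lz+h)-g(Lz)\}/h$. By \eqref{pointwise}, $|f(z)|\le e^{L^2(y^2+o(1))}$ on compact sets. By the definition of $\mathcal C_n$,
\begin{equation}\label{nodes}
|f(x)|\le Ce^{-kL^2x^2}\qquad\text{for }x\in(h/L)\mathbb Z\cap[0,\rho).
\end{equation}
For $0\le j<\lfloor L^2\int\nu\rfloor$, take the point $x\ge\alpha$ where $L^2\int_\alpha^x\nu=j$, and round it down to a point $x_j\in(h/L)\mathbb Z$. Since $\nu\le1$ and $h/L\le L^{-2}$, the $x_j$ are at least $(2L^2)^{-1}$ apart. Moreover $L^{-2}\sum_j\delta_{x_j}\to\nu\,dx$ weakly.

Let $d(z)=\min_j|z-x_j|$ and $V(z)=\int\log|z-x|\,\nu(x)\,dx$. Uniformly on compact sets,
\[
L^{-2}\Bigl\{\sum_j\log|z-x_j|-\log d(z)\Bigr\}\to V(z),
\]
where the braces denote the sum with a nearest node omitted. Indeed, weak convergence handles the logarithm truncated at distance $\delta$. By separation, the truncation error is $O(\delta\log(1/\delta))$.

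By (ii), $u-V=\re\Psi$ for some $\Psi$ holomorphic in $\Omega$. The function $G(z)=e^{L^2\Psi(z)}\prod_j(z-x_j)$ then satisfies, uniformly on compact subsets of $\Omega$,
\[
|G(z)|=d(z)e^{L^2(u(z)+o(1))},\qquad |G'(x_j)|=e^{L^2(u(x_j)+o(1))}.
\]
Given $\delta>0$, choose a contour in $\Omega$ around $[0,\rho]$ on which $u\ge y^2-\delta$. For $x\in[0,\beta]$ other than a node, the residue theorem gives
\[
\frac{f(x)}{G(x)}=\frac1{2\pi\ii}\oint\frac{f(z)\,dz}{G(z)(z-x)}+\sum_j\frac{f(x_j)}{G'(x_j)(x-x_j)}.
\]
The integral is at most $e^{L^2(\delta+o(1))}$ in modulus. By \eqref{nodes} and (iii), the sum is at most $e^{o(L^2)}/d(x)$. As $\delta$ is arbitrary, (iv) yields $|f|\le e^{-L^2(\Lambda(\rho)-o(1))}$ on $[0,\beta]$.

Now sum the increments of $g$, starting from $g(0)=0$. Those beginning in $[0,\beta L]$ contribute at most $\beta L+h$ times the last bound. The others contribute at most $Ce^{-k\beta^2L^2}$, and $k\beta^2\ge\Lambda(\rho)$.
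\end{proof}

\subsection{The lower bound}
We use H\"ormander's theorem \cite[Theorem 4.4.2]{hor} in the following form. If $\Phi$ is subharmonic on $\C$ and $\int|f|^2e^{-2\Phi}dA<\infty$, then $\bar\partial v=f$ has a solution with
\begin{equation}\label{hormander}
\int|v|^2e^{-2\Phi}(1+|z|^2)^{-2}dA\le\int|f|^2e^{-2\Phi}dA.
\end{equation}

\begin{lem}\label{lem:lower}
We have $\log(1/R_n)\le\{\Lambda(\rho)+o(1)\}L^2$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho=Th$ is bounded away from zero, and $L=1/h$.
\item[(b)] $\rho$ is fixed, and $L=T/\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\Lambda=\Lambda(\rho)$. By (v), $\beta\asymp1$ in both cases. Let
\[
U(z)=L^2u\{(z-h/2)/L\},\qquad I=\{i\le n:t_i\ge\beta L+h\}.
\]
In case (b), $I$ is empty. In case (a), the measure $\Delta U/(2\pi)$ has linear density $1/h$ on each cell $[t_i-h/2,t_i+h/2]$ with $i\in I$. We move the mass of each cell to its center by adding
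\[
J(z)=\sum_{i\in I}\Bigl\{\log|z-t_i|-\frac1h\int_{t_i-h/2}^{t_i+h/2}\log|z-t|\,dt\Bigr\}.
\]
Each term is bounded above by an absolute constant, and is $O(h^2|z-t_i|^{-2})$ when $|z-t_i|\ge h$. So $J\le C$ on $\C$ and $|J|\le C$ on $|z|\le3$.

Let $B$ be the disc with center $4\ii L$ and radius $2$. For large $n$ we have $U=y^2$ on $B$. Uniformly in $z$,
\[
V_B(z):=\frac1\pi\int_B\log|z-\zeta|\,dA(\zeta)=4\log(1+|z|)+O(\log L).
\]
By (ii), $\Phi=U+J-V_B$ is subharmonic. By (iv) and (v), $\Phi=-L^2(\Lambda+o(1))$ on $|z|\le3$.

Fix a smooth $\chi$ supported in $|z|\le3$ and equal to one on $|z|\le2$. Choose a sampling time $t_*\in[1/2,1]$. Apply \eqref{hormander} with $f=\bar\partial\chi/(z-t_*)$, and set
\[
g(z)=z\{\chi(z)-(z-t_*)v(z)\}.
\]
This function is entire, with $g(0)=0$ and $g(t_*)=t_*$. It vanishes at $t_i$ for $i\in I$, because $e^{-2\Phi}$ is not integrable there. Since $e^{-2U}\le L^C(1+|z|^2)^{-4}e^{-2\Phi}$,
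\[
\int|g|^2e^{-2U}dA\le e^{2L^2(\Lambda+o(1))}.
\]
These properties persist on replacing $g(z)$ by $\{g(z)+\overline{g(\bar z)}\}/2$, so we may take $g$ real on $\R$.

As $U\le y^2$, we get $\|g\|_H\le e^{L^2(\Lambda+o(1))}$. Properties (iii) and (v), with Cauchy's estimates on unit discs, give
\[
|g(t)|+|g'(t)|+|g''(t)|\le e^{L^2(\Lambda+o(1))-kt^2},\qquad0\le t\le\beta L+2.
\]
Let $\chi_1$ be a translate of a fixed smooth cutoff, falling from one to zero on $[\beta L+1,\beta L+2]$. Since $\psi(\beta L+2)=o(L^2)$, there is $\delta_n=e^{-L^2(\Lambda+o(1))}$ such that $\mu=\delta_n(g\chi_1)'\in\M$ and $\|\delta_ng\|_H\le1$. At every sampling time either $\chi_1=1$ or $g=0$. Thus $m_\mu(t_i)=\delta_ng(t_i)$ for all $i$, and Lemma~\ref{lem:two} gives $R_n\ge\delta_n/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
Apply Lemmas~\ref{lem:upper} and \ref{lem:lower}(a) to the scheme $h=\sqrt{\rho'/n}$. Since $R_n\le\widehat R_n$,
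\[
\Lambda(\rho')\ge\Lambda(\rho)\min(1,\rho'/\rho)^2\qquad\text{for all }\rho,\rho'>0.
\]
So $\Lambda$ is nondecreasing and $\Lambda(\rho)/\rho^2$ is nonincreasing, which implies continuity. The bounds $0<\Lambda(\rho)\le\min(k\rho^2,2\pi^2)$ give the two limits.

For a general scheme, it suffices to consider subsequences along which $Th\to\rho_*\in[0,\infty]$. If $\rho_*>0$, combine Lemma~\ref{lem:lower}(a) with Lemma~\ref{lem:upper} for $\rho<\rho_*$, and let $\rho\uparrow\rho_*$. If $\rho_*=0$, Lemmas~\ref{lem:upper} and \ref{lem:lower}(b) give, for each fixed $\rho$,
\[
\frac{\Lambda(\rho)}{\rho^2}-o(1)\le\frac{\log(1/\widehat R_n)}{T^2}\le\frac{\log(1/R_n)}{T^2}\le\frac{\Lambda(\rho)}{\beta^2}+o(1).
\]
By (v), both $\Lambda(\rho)/\rho^2$ and $\Lambda(\rho)/\beta^2$ tend to $\Lambda_0$ as $\rho\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:critical}}
Let $\eta\to0$. We first show that the selected $\tau$ tends to zero. It is bounded, because the limit of $D$ in Step 3 is uniform for bounded $k$. At $c=1$, for any $0<\sigma<\tau/2$, the series for $z$ gives
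\[
\phi(\tau/2)=\frac12\int_0^\sigma\sum_j(-1)^j\frac{\cosh jr}{\cosh(j\tau/2)}\,dr>0.
\]
Positivity follows by Poisson summation, since $t\mapsto\cosh(rt)/\cosh(\tau t/2)$ has a positive Fourier transform. A positive limit point of $\tau$ would therefore contradict the inequality $\phi(\tau/2)<0$ of Lemma~\ref{lem:u}.

Consider next any $(\tau,\eta)\to(0,0)$, and put $\gamma=\sigma(\tau)/\tau$. For fixed $\gamma$, $F_\sigma$ is a Riemann sum converging to
\[
\int_\R\frac{\sinh2\gamma t}{t(\cosh t+1)}\,dt.
\]
This integral increases from $0$ to $\infty$ on $0<\gamma<1/2$. So $F_\sigma=2\rho$ forces $\gamma$ to converge to a point of $(0,1/2)$.

For odd $j\ge1$ put
\[
\zeta_j=\eta+\ii\pi j,\qquad e_j=\frac{\sinh\gamma\zeta_j}{\zeta_j\sin(\pi\zeta_j/\tau)}.
\]
Sum the series for $F$ and $\phi$ by residues, with the kernels $\pi\cot\pi t$ and $\pi/\sin\pi t$. For $|s|<\tau-\sigma$ this gives
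\[
\frac F\tau=\frac{4\pi}{\sinh\eta}\re\sum_j\frac{\sinh^2\gamma\zeta_j}{\zeta_j^2}\cot\frac{\pi\zeta_j}\tau,\qquad
\phi(s)=\frac{4\pi}{\sinh\eta}\re\sum_je_j\cosh\frac{\zeta_js}\tau.
\]
Since $D=\tau^2\partial_\tau(F/\tau)$ with $\gamma$ held fixed,
\[
D=\frac{4\pi^2}{\sinh\eta}\re\sum_j\zeta_je_j^2.
\]
We have $|e_1|\asymp e^{-\pi^2/\tau}$, $\arg e_1=\pi\eta/\tau-\pi/2+O(\eta)$, and $e_j=O(e^{-j\pi^2/\tau})$. With $\gamma$ and $\tau$ fixed, $\zeta_je_j^2$ is purely imaginary at $\eta=0$, and its $\eta$-derivative is $O(\tau^{-1}e^{-2j\pi^2/\tau})$. The terms $j\ge3$ thus contribute $o(\eta)|e_1|^2$ to the real part. Hence $D$ is a positive multiple of
\begin{equation}\label{phase}
\cos(\arg\zeta_1+2\arg e_1)+o(\eta)=\sin(2\pi\eta/\tau)+O(\eta).
\end{equation}

This expression changes sign between $\tau=3\eta/2$ and $\tau=3\eta$, so the largest zero exceeds $3\eta/2$. At that zero, $\sin(2\pi\eta/\tau)=O(\eta)$ and $\tau\to0$. These facts force $2\pi\eta/\tau=\pi+O(\eta)$. Consequently $|e_1|\asymp e^{-\pi^2/(2\eta)}$ and $\arg e_1\to0$. Since $\arg\zeta_1=\pi/2-\eta/\pi+o(\eta)$, the left side of \eqref{phase} gives $\arg e_1\sim\eta/(2\pi)$.

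Using $\cosh(\zeta_1/2)=\ii\sinh(\eta/2)$, we obtain
\[
\phi(\tau/2)\sim-\eta|e_1|,\qquad\phi'(s)\sim-\frac{4\pi^2|e_1|}{\eta\tau}\quad\text{whenever }s/\tau\to1/2.
\]
It follows that $s_0/\tau\to1/2$, and \eqref{Lambda} yields $\Lambda\sim\phi(\tau/2)^2\asymp\eta^2e^{-\pi^2/\eta}$. The identity $k-1=\sinh^2(\eta/2)$ completes the proof. \qed

\section{Concluding remarks}
For the Gaussian kernel, a decay envelope can replace a parametric model of the drift, provided that it falls below the translates of $K^2$ in the sense of \eqref{criterion}. For $\kappa>b$ the logarithm of the risk has order $\min(T_n^2,h_n^{-2})$, with its leading constant determined by \eqref{Lambda}. Ignorance of the covariance parameters does not change that constant.

We have determined the risk on the logarithmic scale only. For $\kappa=b$ we have characterized consistency but have not found the rate. The estimators also use exact observations and an exactly Gaussian kernel. The effect of measurement error, and the corresponding thresholds for other analytic kernels, are not treated here.

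\begin{thebibliography}{99}
\bibitem{bdm} Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.
\bibitem{dz} Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. arXiv:2101.11968.
\bibitem{don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem{ds} Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.} 72, 223--259.
\bibitem{ek} Eynard, B. and Kristjansen, C. (1996). More on the exact solution of the $O(n)$ model on a random lattice and an investigation of the case $|n|>2$. \emph{Nuclear Phys. B} 466, 463--487.
\bibitem{gr} Gasper, G. and Rahman, M. (2004). \emph{Basic Hypergeometric Series}, 2nd ed. Cambridge University Press.
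\bibitem{hardy} Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.
\bibitem{hor} H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\bibitem{ko} Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.
\bibitem{kos} Kostov, I. K. (2000). Exact solution of the six-vertex model on a random lattice. \emph{Nuclear Phys. B} 575, 513--534.
\bibitem{naz} Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 663--717.
\bibitem{rak} Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187, 1213--1228.
\bibitem{s25} Shimizu, Y. (2025). M-estimation for Gaussian processes with time-inhomogeneous drifts from high-frequency data. arXiv:2508.01164, version of November 9, 2026.
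\bibitem{s26} Shimizu, Y. (2026). Local increment inference for time-inhomogeneous drift in Gaussian processes. arXiv:2606.05681.
\end{thebibliography}

\end{document}
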